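\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{property}[theorem]{Property}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\tr{\operatorname{Tr}}

\title{\bf A Sharp Threshold for Learning Curvature and Dimension in Sparse Hyperbolic Network Latent Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperbolic latent space models produce sparse networks by spreading the nodes over a region whose radius grows with the size of the network. Existing guarantees for estimating their curvature concern bounded regions. We study the growing-radius regime, with dimension $d$, curvature $-K$, uniformly distributed directions and unknown radii, and we find a phase transition. Let $h=(d-1)\sqrt K>2$ be the volume entropy of the latent space and $\nu$ the branching factor of the network. If $\nu>(h-1)^2$, both $d$ and $K$ can be estimated consistently from cycle counts. If $\nu<(h-1)^2$, the network is mutually contiguous with a random graph that has no geometry, so neither parameter can be learned. The second statement is proved for $K>1/4$ and $h(h-4)\ge(d-1)^2/d$, and these conditions are automatic once $\nu$ exceeds an explicit constant, which is below $10$ for the hyperbolic plane. For positions uniform in a ball, the threshold is at average degree $h(h-2)$, and below it the product $(d-1)\sqrt K$ can be learned but its factors cannot. The exact constant comes from Beckner's sharp Moser--Trudinger inequality on the sphere at infinity.
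\end{abstract}

\section{Introduction}

In a latent distance model \cite{hoff}, every node of a network occupies an unobserved point of a metric space, and nearby nodes are more likely to be linked. Hyperbolic space is a popular choice, because its exponential volume growth yields networks that are sparse and have heavy-tailed degrees \cite{krioukov}. Smith, Asta and Calder \cite{smith} compared networks generated in several geometries and raised the question of how the effect of the geometry interacts with that of the distribution of the latent positions.

Statistical work on this question has concentrated on the curvature. Lubold, Chandrasekhar and McCormick \cite{lubold} and Wilkins-Reeves and McCormick \cite{wilkins} infer it from distances between large cliques. Li, Xu and Zhu \cite{li} make it a parameter of the likelihood. They prove a rate of convergence for its maximum-likelihood estimator in dimension two, and they argue that a change of curvature can be compensated neither by moving the latent positions nor by changing the dimension. Their theory assumes that latent distances are bounded, so the network is dense. Their simulations suggest that stronger curvature gives sparser networks, and Gong et al.\ \cite{gong} point out that in this model the curvature has to describe geometry and sparsity at once.

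The features for which hyperbolic models are chosen appear when the radius of the latent region grows like $\log n$ and the average degree stays bounded. We ask whether the curvature can still be learned in that regime, and whether it can still be separated from the dimension and from the latent distribution. Our contributions are as follows.

First, on the modeling side, we identify the two numbers that decide the question. One is the volume entropy $h=(d-1)\sqrt K$. The other is the branching factor $\nu$, the mean number of further neighbors of a node reached along a random edge. The strength of the angular signal carried by one edge is exactly $1/(h-1)$ in every dimension. Stronger curvature is therefore \emph{harder} to see.

Second, on the theoretical side, we prove that curvature cannot be learned when $\nu<(h-1)^2$, under the side conditions given in the abstract. The network is then mutually contiguous with a Chung--Lu type graph \cite{chung,norros} with the same node weights. A change of curvature, of dimension, or of both is then hidden by moving all nodes radially through one common distance. Thus the two non-substitution claims of \cite{li} do not extend to sparse networks.

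Last, on the estimation side, we show that this bound is sharp. For $\nu>(h-1)^2$, an estimator based on degrees and two cycle counts recovers both $d$ and $K$ without any knowledge of the radii.

The condition $\nu>(h-1)^2$ is of Kesten--Stigum type. Our use of cycle counts and contiguity follows the analysis of the two-community block model by Mossel, Neeman and Sly \cite{mns}; see \cite{gulikers} for a degree-corrected version. Abbe, Li and Sly \cite{abbe} estimate the part of a bounded graphon that lies above the Kesten--Stigum bound. Impossibility below that bound is not a general fact, and it is false for block models with many communities \cite{banks}. Here the latent types are continuous and the kernel is unbounded and of infinite rank, yet the bound is exact. Our second-moment argument uses the subgaussian method of Perry et al.\ \cite{perry}. The additional ingredients are a symmetrization that reduces the problem to Beckner's inequality \cite{beckner}, and a treatment of the singular part of the kernel as a random forest. In the terminology of \cite{krioukov}, the range $h>2$ is the hot regime. Van der Kolk, Serrano and Bogu\~n\'a \cite{kolk} found a change in the decay of clustering inside this regime, at a point corresponding to $h=3$, and short cycles are used to fit the dimension in \cite{almagro}. To our knowledge, no exact information-theoretic threshold for the curvature or the dimension of these graphs has appeared.

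Section 2 sets up the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 gives examples and Section 6 discusses what remains open. All proofs are in the Supplementary Materials at the end.

\section{The Sparse Hyperbolic Network Latent Space Model}

\subsection{Preliminary on Hyperbolic Geometry}

Let $\mathbb H_d^{-K}$ be the hyperbolic space of dimension $d\ge2$ and curvature $-K<0$. Throughout,
\[
m=d-1,\qquad k=\sqrt K,\qquad a=1/k,\qquad h=mk=m/a .
\]
In polar coordinates a point is a pair $(r,u)$ with $r\ge0$ and $u$ in the unit sphere $S^m\subset\mathbb R^d$. Let $\mu$ be the uniform probability measure on $S^m$. The volume element is proportional to $\sinh^m(kr)\,dr\,\mu(du)$, so balls grow like $e^{hr}$, and $h$ is called the volume entropy. Put $s(u,v)=(1-u^Tv)/2\in[0,1]$. By the law of cosines, the distance $\Theta$ between $(r,u)$ and $(r',v)$ satisfies
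\begin{equation}\label{eq:cos}
\cosh(k\Theta)=s\cosh\big(k(r+r')\big)+(1-s)\cosh\big(k(r-r')\big),\qquad s=s(u,v).
\end{equation}
Far from the origin this gives $e^{-\Theta}\approx e^{-r-r'}s^{-a}$.

For fixed $u$ and $v\sim\mu$, the variable $s(u,v)$ has the $\mathrm{Beta}(m/2,m/2)$ law. Hence $s^{-ta}$ is integrable exactly when $t<h/2$. For $h>2$ we define the normalized Riesz kernel
\[
W(u,v)=s(u,v)^{-a}/b,\qquad b=b(d,K)=\int s(u,v)^{-a}\,\mu(dv).
\]
It is square integrable exactly when $h>4$. We use two published facts. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ and $N_\ell$ its dimension, so that $N_0=1$, $N_1=d$ and $N_\ell\asymp\ell^{m-1}$.

\begin{property}[Funk--Hecke formula for $W$; see \cite{beckner,frank}]\label{prop:spec}
The integral operator with kernel $W$ on $L^2(\mu)$ acts on $\mathcal H_\ell$ as multiplication by
\[
\lambda_\ell=\prod_{j=0}^{\ell-1}\frac{a+j}{m-a+j}.
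\]
In particular $\lambda_0=1$, $\lambda_1=1/(h-1)$, the sequence is strictly decreasing, and $\lambda_\ell\asymp\ell^{2a-m}$.
\end{property}

\begin{property}[Beckner \cite{beckner}]\label{prop:beckner}
Let $m\ge1$, and let $f=\sum_{\ell\ge1}f_\ell$ be a finite sum of real functions $f_\ell\in\mathcal H_\ell$. Then
\[
\log\int e^f\,d\mu\le\frac12\sum_{\ell\ge1}g_\ell\int f_\ell^2\,d\mu,\qquad g_\ell=\frac{\Gamma(m+\ell)}{m!\,\Gamma(\ell)} .
\]
\end{property}
Note that $g_1=1$, so the inequality loses nothing to second order on first harmonics.

\subsection{Model Setup}

We observe the adjacency matrix $A$ of an undirected network on $n$ nodes. Node $i$ has latent position $z_i=(r_i,u_i)\in\mathbb H_d^{-K}$. Let $\Theta_{ij}$ be the distance between $z_i$ and $z_j$. As in \cite{li}, given the positions,
\begin{equation}\label{eq:model}
A_{ij}\overset{ind.}{\sim}\mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=\sigma(\Theta_{ij}),\qquad i<j .
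\end{equation}
The link satisfies $\sigma(x)\sim c_\sigma e^{-x}$ as $x\to\infty$. The link $\sigma(x)=2/(1+e^x)$ of \cite{li} has $c_\sigma=2$. No sparsity factor is added to \eqref{eq:model}. The directions $u_i$ are independent with law $\mu$. The radii are unknown parameters that may depend on $n$, and we encode them by weights
\begin{equation}\label{eq:weights}
w_i=(c_\sigma bn)^{1/2}e^{-r_i},\qquad p_{ij}=\frac{w_iw_j}{n},\qquad \nu_n=\frac1n\sum_iw_i^2 .
\end{equation}
Then $P_{ij}\approx p_{ij}W(u_i,u_j)$. Weights of order one correspond to radii $\frac12\log n+O(1)$ and to bounded expected degrees, and $\nu_n$ is asymptotically the branching factor. We write $\P_n$ for the law of $A$.

\subsection{Identifiability}

Two sequences of laws are \emph{mutually contiguous} if the same sequences of events have vanishing probability under both. No test can then separate them with both error probabilities tending to zero, and an estimator that converges in probability under one has the same limit under the other.

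Our reference model $\Q_n$ has independent edges with
\[
\Q_n(A_{ij}=1)=1-e^{-p_{ij}} .
\]
It depends on the weights alone. By \eqref{eq:weights}, the geometries $(d,K)$ and $(d',K')$ have the same weights when
\begin{equation}\label{eq:shift}
r_i'=r_i+\tfrac12\log\{b(d',K')/b(d,K)\}\quad\text{for all }i.
\end{equation}
If both are mutually contiguous with $\Q_n$, they are mutually contiguous with each other.

\section{Estimation Procedure}

Let $X_L$ be the number of cycles of length $L$ in $A$. We will show that $X_L$ is asymptotically Poisson with mean
\[
\frac{\nu^L}{2L}\big(1+d\lambda_1^L+N_2\lambda_2^L+\cdots\big).
\]
The first term is present without any geometry. The second reveals $d$ through its coefficient and $h$ through $\lambda_1$. It exceeds the Poisson noise for large $L$ when $\nu\lambda_1^2>1$. This suggests the following procedure.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
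\textbf{Algorithm 1.} Input: adjacency matrix $A$ and a length $L$.
\begin{enumerate}
\item From the degrees $D_i$, compute $\hat\nu=\sum_iD_i(D_i-1)/\sum_iD_i$.
\item Compute $B_L=2LX_L-\hat\nu^L$ and $B_{2L}=4LX_{2L}-\hat\nu^{2L}$.
\item Let $\hat d$ be the integer nearest to $B_L^2/B_{2L}$, and let $\hat h=1+\hat\nu/B_L^{1/L}$.
\item Output $\hat d$ and $\hat K=\hat h^2/(\hat d-1)^2$. If a step is undefined, output $(2,1)$.
\end{enumerate}
\end{minipage}}

\section{Theoretical Analysis}

We use the following assumptions.
\begin{enumerate}
\renewcommand{\labelenumi}{\Roman{enumi}.}
\item The link takes values in $[0,1]$, and $|\sigma(x)-c_\sigma e^{-x}|\le C_\sigma e^{-2x}$ for all $x\ge0$, with constants $c_\sigma,C_\sigma>0$.
\item The pair $(d,K)$ is fixed and $h>2$. The directions are independent and uniform.
\item We have $\nu_n\to\nu\in(0,\infty)$, and $\sup_nn^{-1}\sum_iw_i^\zeta<\infty$ for some $\zeta>2$.
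\end{enumerate}
Assumption I covers logistic and exponential links. Other exponential decay rates reduce to it by a change of the unit of length. Assumption III allows power-law degrees and imposes no parametric form on the radii. It gives $\max_iw_i=o(\sqrt n)$, so any such weights correspond to nonnegative radii in any geometry once $n$ is large.

\subsection{Consistency above the Threshold}

\begin{theorem}\label{thm:above}
There is a sequence $L_n\to\infty$, depending only on the link, with the following property. If Assumptions I--III hold and $\nu>(h-1)^2$, then Algorithm 1 with $L=L_n$ satisfies
\[
\P_n(\hat d=d)\to1\qquad\text{and}\qquad \hat K\to K\ \text{ in probability}.
\]
\end{theorem}

The sequence $L_n$ comes from a diagonal argument, and we do not claim a rate of convergence.

\subsection{Loss of the Geometry below the Threshold}

Our main result is the converse. Define
\[
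\eta=\sup_{\ell\ge1}g_\ell\lambda_\ell^2 .
\]

\begin{theorem}\label{thm:below}
Suppose Assumptions I--III hold with $\zeta>3$, and that $h>4$ and $K>1/4$. Then $\eta<\infty$, and $\P_n$ and $\Q_n$ are mutually contiguous whenever $\nu\eta<1$. If
\begin{equation}\label{eq:region}
K>1/4\qquad\text{and}\qquad h(h-4)\ge(d-1)^2/d,
\end{equation}
then $\eta=(h-1)^{-2}$, so mutual contiguity holds for every $\nu<(h-1)^2$.
\end{theorem}

The weights are fixed in Theorem \ref{thm:below}, so the conclusion applies even to a statistician who is told all of them. Condition \eqref{eq:region} only asks that $h$ be large enough, and so does the condition $\nu<(h-1)^2$. Unless $\nu$ is small, the latter implies the former, which gives a dichotomy in $K$.

\begin{corollary}\label{cor:dichotomy}
Fix $d$, a link satisfying Assumption I, and weights satisfying Assumption III with $\zeta>3$ and
\[
\sqrt\nu\ \ge\ \max\Big\{1+\sqrt{4+(d-1)^2/d},\ \frac{d-3}2\Big\}.
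\]
Put $K_*=(1+\sqrt\nu)^2/(d-1)^2$. For $4/(d-1)^2<K<K_*$, Algorithm 1 is consistent. The models with $K>K_*$ are all mutually contiguous, so no estimator is consistent at two such values of $K$, even when $d$ is known.
\end{corollary}

The condition on $\nu$ holds for $\nu\ge10$ when $d=2$, and for $\nu\ge11$ when $d=3$.

\begin{remark}\label{rem:three}
Some lower bound on $h$ is necessary in Theorem \ref{thm:below}. For $2<h\le3$ and any $\nu>0$, Lemma \ref{lem:counts} shows that the number of triangles tends to infinity under $\P_n$. Its mean under $\Q_n$ is at most $\nu_n^3/6$. This agrees with the transition described in \cite{kolk}.
\end{remark}

\subsection{Positions Uniform in a Ball}

The simulations of \cite{li} draw the positions uniformly from a ball. The radial law then depends on the geometry, so the degrees carry information about it. The next result shows how much.

\begin{corollary}\label{cor:ball}
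Suppose Assumption I holds and $h>2$. Fix $\Delta>0$, and let the $z_i$ be independent and uniform in the ball of radius $R_n$, where $c_\sigma bne^{-2R_n}=\Delta(h-1)^2/h^2$.
\begin{enumerate}
\item[(a)] The average degree $\hat\Delta$ tends to $\Delta$, and $1+(1-\hat\Delta/\hat\nu)^{-1/2}$ tends to $h$, in probability.
\item[(b)] If $\Delta>h(h-2)$, then Algorithm 1 estimates $d$ and $K$ consistently.
\item[(c)] If $\Delta<h(h-2)$, then all models with this $\Delta$ and this $h$ that satisfy \eqref{eq:region} are mutually contiguous.
\end{enumerate}
\end{corollary}

In case (c) the product $(d-1)\sqrt K$ can be learned, but curvature and dimension can be exchanged along its level sets.

\section{Illustrative Examples}

The five geometries
\[
(d,K)=(2,25),\quad(3,25/4),\quad(4,25/9),\quad(5,25/16),\quad(6,1)
\]
all have $h=5$ and satisfy \eqref{eq:region}. Take positions uniform in a ball, with a common average degree $\Delta$. If $\Delta>15$, the correct geometry is identified with probability tending to one. If $\Delta<15$, no test consistently separates any two of them, although their curvatures differ by a factor of up to $25$.

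For a second example, take $d=6$ and any weights as in Corollary \ref{cor:dichotomy} with $\nu=16$. Then $K_*=1$. Every $K\in(4/25,1)$ can be learned, while $K=2$ cannot be consistently distinguished from $K=200$.

The role of $h$ can also be seen in the Facebook network fitted in Table 1 of \cite{li}. As the working dimension runs from $3$ to $7$, the fitted $K$ falls from $1.283$ to $0.121$. The corresponding values of $(d-1)\sqrt K$ are $2.27$, $2.15$, $2.09$, $2.06$ and $2.09$ (the value for $d=2$ is $1.20$). This stability is only suggestive, since our assumptions need not hold for those data. With average degree about $42$, that network would lie far on the learnable side of the threshold.

\section{Discussion}

In a dense network with bounded latent distances, curvature is read from the distances themselves. In the sparse regime studied here it is read from the spectrum of a kernel on the sphere at infinity, and it can be estimated only if the network branches fast enough. In the range \eqref{eq:region} the critical branching factor is exactly $(h-1)^2$.

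Several cases remain open. We do not treat equality at the threshold, nor the regime $h\le2$, which requires a different scaling of the radii. Outside \eqref{eq:region}, Theorem \ref{thm:above} still applies but we have no matching converse. It would be interesting to know whether the threshold is exact for all $h>3$. The condition $K>1/4$ makes the finite-radius corrections to \eqref{eq:cos} negligible, and for smaller $K$ these corrections may carry information. Finally, the impossibility result automatically applies to any larger class of latent distributions, whereas our estimator relies on uniform directions.

\newpage
\appendix
\section{Supplementary Materials: Proofs}

The letter $C$ denotes constants that do not depend on $n$. For a kernel $V$ we write $V_{ij}=V(u_i,u_j)$. We let $\P_n^V$ be the law of the graph whose edges, given the directions, are independent with probabilities $1-\exp(-p_{ij}V_{ij})$. Thus $\Q_n=\P_n^1$.

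\subsection{The Kernel $W$}

Expanding $s^{-a}=\{1-(1-s)\}^{-a}$ gives
\begin{equation}\label{eq:series}
W(u,v)=\sum_{j\ge0}c_j\Big(\frac{1+u^Tv}2\Big)^j,\qquad c_j>0,\quad c_0=1/b<1 .
\end{equation}
Every term is pointwise nonnegative and, by the Schur product theorem, positive semidefinite. The partial sum up to $j=J$ is a polynomial of degree $J$ in $u^Tv$. It therefore acts on $\mathcal H_\ell$ as a scalar $\lambda_{\ell,J}$, which vanishes for $\ell>J$. The partial sums increase to $W$ in $L^1$, so $0\le\lambda_{\ell,J}\uparrow\lambda_\ell$. The trace formula for the partial sums and monotone convergence give, for $L\ge2$,
\begin{equation}\label{eq:trace}
t_L:=\int W_{12}W_{23}\cdots W_{L1}\,d\mu^{\otimes L}=\sum_{\ell\ge0}N_\ell\lambda_\ell^L .
\end{equation}
By Property \ref{prop:spec}, $t_L<\infty$ exactly when $L(m-2a)>m$, that is, when $L>h/(h-2)$.

\begin{lemma}\label{lem:eta}
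If $h>4$, then $\eta<\infty$. If $h(h-4)\ge(d-1)^2/d$, then $\eta=\lambda_1^2$.
\end{lemma}

\begin{proof}
For $j\ge1$,
\[
\frac{g_{j+1}\lambda_{j+1}^2}{g_j\lambda_j^2}=\frac{(m+j)(a+j)^2}{j(m-a+j)^2}.
\]
The denominator minus the numerator equals $(m-4a)j(j+m)-a^2m$. If $h>4$, then $m>4a$, so this difference increases to infinity with $j$. Hence $g_j\lambda_j^2$ is eventually decreasing. With $a=m/h$, the difference is nonnegative at $j=1$ exactly when $h(h-4)\ge m^2/(m+1)$. In that case the supremum is $g_1\lambda_1^2=\lambda_1^2$.
\end{proof}

\subsection{Approximation of the Edge Probabilities}

Write $s_{ij}=s(u_i,u_j)$ and
\[
x_{ij}=p_{ij}W_{ij},\qquad \xi_i=e^{-2kr_i}=\Big(\frac{w_i^2}{c_\sigma bn}\Big)^k,\qquad \delta_{ij}=\frac{\xi_i+\xi_j}{s_{ij}} .
\]

\begin{lemma}\label{lem:edge}
Under Assumption I, the numbers $q_{ij}=P_{ij}$ satisfy
\begin{equation}\label{eq:close}
|q_{ij}-x_{ij}|\le Cx_{ij}\min\{1,\ \delta_{ij}+x_{ij}\},
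\end{equation}
with $C$ locally bounded in $K$. In particular $P_{ij}\le Cx_{ij}$.
\end{lemma}

\begin{proof}
We omit the subscripts $ij$. Put $y=se^{k(r_i+r_j)}$, so that $x=c_\sigma y^{-a}$. By \eqref{eq:cos},
\[
y\le2\cosh(k\Theta)\le y(1+\xi_i\xi_j+\delta)\le y(1+2\delta).
\]
Thus $e^{k\Theta}\ge y/2$. Also $y^{-2}=\xi_i\xi_j/s^2\le\delta^2/4$, so $e^{-k\Theta}\le2/y\le y\delta^2/2$. Therefore
\[
y(1-\delta^2/2)\le e^{k\Theta}\le y(1+2\delta).
\]
It follows that $c_\sigma e^{-\Theta}\le2^ax$ in all cases, and that $c_\sigma e^{-\Theta}=x(1+O(\delta))$ when $\delta\le1$. Assumption I gives both $\sigma(\Theta)\le Cx$ and $|\sigma(\Theta)-c_\sigma e^{-\Theta}|\le Cx^2$. These bounds imply \eqref{eq:close}.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $h>4$ and $K>1/4$, and let Assumption III hold with $\zeta>3$. Consider a graph whose edges, given the directions, are independent with probabilities $q_{ij}$ satisfying \eqref{eq:close}. Its law is within total variation distance $o(1)$ of $\P_n^W$.
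\end{lemma}

\begin{proof}
Choose $\gamma$ with
\begin{equation}\label{eq:gamma}
1<\gamma<\min\{2,\ 2k,\ h/2-1,\ (\zeta-1)/2\}.
\end{equation}
Let $H_{ij}^2\le2$ be the squared Hellinger distance between the Bernoulli laws with parameters $q_{ij}$ and $\tilde x_{ij}=1-e^{-x_{ij}}$. If $x_{ij}\le1$, then
\[
H_{ij}^2\le\frac{(q_{ij}-\tilde x_{ij})^2}{\tilde x_{ij}(1-\tilde x_{ij})}\le Cx_{ij}\big(\min\{1,\delta_{ij}\}^2+x_{ij}^2\big)\le C\big(x_{ij}\delta_{ij}^{\gamma/k}+x_{ij}^{1+\gamma}\big).
\]
The final bound is trivially valid for $x_{ij}>1$ as well. Both of its terms depend on the directions through the factor $s_{ij}^{-a(1+\gamma)}$, which is integrable because $1+\gamma<h/2$. Since $\xi_i^{\gamma/k}=C(w_i^2/n)^\gamma$,
\[
\E\sum_{i<j}H_{ij}^2\le Cn^{-1-\gamma}\sum_{i,j}\big(w_i^{1+2\gamma}w_j+w_i^{1+\gamma}w_j^{1+\gamma}\big)=O(n^{1-\gamma}).
\]
Given the directions, the total variation distance is at most $(\sum_{i<j} H_{ij}^2)^{1/2}$. Averaging over the directions completes the proof.
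\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}

The next lemma is a version of the standard Poisson limit for cycles in inhomogeneous random graphs \cite{bjr}.

\begin{lemma}\label{lem:counts}
Suppose Assumptions I--III hold, except that the curvature parameter may be a sequence $K_n\to K$. Then $\hat\nu\to\nu$ and $\hat\Delta-(n^{-1}\sum_iw_i)^2\to0$ in probability, where $\hat\Delta=n^{-1}\sum_iD_i$. For fixed $L\ge3$, if $t_L<\infty$, then $X_L$ converges in law to a Poisson variable with mean $\nu^Lt_L/(2L)$. If $t_L=\infty$, then $X_L\to\infty$ in probability.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that the empirical law of the weights converges weakly to a law $F$. By uniform integrability, $\int w^2dF=\nu$ and $n^{-1}\sum_iw_i\to\omega:=\int w\,dF>0$.

Let $M$ be a continuity point of $F$. Let $A^M$ keep only the edges $ij$ of $A$ with $w_i,w_j\le M$ and $s_{ij}\ge1/M$. By Lemma \ref{lem:edge}, such pairs have $P_{ij}=(1+o(1))p_{ij}W_{ij}\le C_M/n$, uniformly.

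Consider the $r$th factorial moment of the number of $L$-cycles of $A^M$. Tuples of vertex-disjoint cycles contribute $\alpha_M^r+o(1)$, where
\[
\alpha_M=\frac1{2L}\Big(\int_{[0,M]}w^2dF\Big)^L\int\prod_{i=1}^LW_{i,i+1}\mathbf 1\{s_{i,i+1}\ge1/M\}\,d\mu^{\otimes L}
\]
and indices are cyclic. Any other tuple of distinct cycles has a union with more edges than vertices, so these tuples contribute $O(1/n)$. The count is therefore asymptotically Poisson with mean $\alpha_M$. As $M\to\infty$, $\alpha_M\uparrow\nu^Lt_L/(2L)$. This settles the case $t_L=\infty$.

Now suppose $t_L<\infty$. For large $n$ we have $P_{ij}\le Cp_{ij}W^+_{ij}$, where $W^+$ is the kernel of a slightly smaller fixed $K$ for which \eqref{eq:trace} is still finite. The expected number of $L$-cycles of $A$ that are not in $A^M$ is thus at most
\[
\frac Cn\sum_iw_i^2\mathbf 1\{w_i>M\}+C\int W^+_{12}\cdots W^+_{L1}\mathbf 1\{s_{12}<1/M\}\,d\mu^{\otimes L}.
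\]
This tends to zero as $M\to\infty$, uniformly in large $n$. The Poisson limit for $X_L$ follows.

The sums $\sum_iD_i$ and $\sum_iD_i(D_i-1)$ count ordered paths with one and two edges. In $A^M$ these counts have variance $O(n)$, since vertex-disjoint paths are independent and edge probabilities are at most $C_M/n$. Their means divided by $n$ tend to $\omega^2$ and $\omega^2\nu$ as $n\to\infty$ and then $M\to\infty$. As above, the expected number of deleted paths is at most $n\epsilon_M$ with $\epsilon_M\to0$. Hence $\hat\Delta\to\omega^2$ and $\hat\nu\to\nu$.
\end{proof}

For $j\ge3$, let $\Xi_j$ be the class of parameters $(d,K,w)$ with
\[
d\le j,\qquad 2+1/j\le h\le j,\qquad \frac1n\sum_iw_i^{2+1/j}\le j,\qquad \nu_n\ge(1+1/j)(h-1)^2 .
\]
These classes increase with $j$. Any parameter sequence satisfying the hypotheses of the theorem lies in one of them for all large $n$.

For $L>2j+1$ we have $t_L<\infty$ throughout $\Xi_j$. By Lemma \ref{lem:counts}, along any convergent parameter sequence in $\Xi_j$, the statistic $B_L$ converges in law to $Z_L=2L\,\mathrm{Poisson}(\nu^Lt_L/2L)-\nu^L$. We have
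\[
\frac{\E Z_L}{(\nu\lambda_1)^L}=d+\sum_{\ell\ge2}N_\ell\Big(\frac{\lambda_\ell}{\lambda_1}\Big)^L,\qquad
\frac{\operatorname{Var}Z_L}{(\nu\lambda_1)^{2L}}=\frac{2Lt_L}{(\nu\lambda_1^2)^L}.
\]
The quantities $\lambda_\ell$ and $\lambda_\ell/\lambda_1$ are nondecreasing in $a$, so for each $d$ they are bounded by their values at $h=2+1/j$. Also $\nu\lambda_1^2\ge1+1/j$. Hence, as $L\to\infty$, the two displayed expressions tend to $d$ and $0$, uniformly over $\Xi_j$. Choose $L(j)>2j+1$ such that, throughout $\Xi_j$ and for $L\in\{L(j),2L(j)\}$,
\[
\Pr\big(|Z_L/\{d(\nu\lambda_1)^L\}-1|\ge1/j\big)\le1/j .
\]
Every parameter sequence in $\Xi_j$ has a subsequence along which $d$ is constant and $K$ and $\nu_n$ converge. So there is $n(j)$ such that, for all $n\ge n(j)$ and all parameters in $\Xi_j$, with probability at least $1-3/j$,
\[
\Big|\frac{\hat\nu}{\nu_n}-1\Big|\le\frac1j\qquad\text{and}\qquad\Big|\frac{B_L}{d(\nu_n\lambda_1)^L}-1\Big|\le\frac1j\quad\text{for }L\in\{L(j),2L(j)\}.
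\]
Take $n(j)$ strictly increasing, and put $L_n=L(j)$ for $n(j)\le n<n(j+1)$. With $L=L_n$ we get $B_L^2/B_{2L}\to d$ and $B_L^{1/L}/\hat\nu\to\lambda_1=1/(h-1)$ in probability. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:below}}

The assertions about $\eta$ are Lemma \ref{lem:eta}. By Lemmas \ref{lem:edge} and \ref{lem:tv}, we may replace $\P_n$ by $\P_n^W$. We prove one direction of contiguity for a slightly larger family of kernels, and then use that family to obtain the other direction.

\begin{proposition}\label{prop:core}
Let $h>4$, and let Assumption III hold with $\zeta>3$. For $0\le\vartheta<c_0$, put $V=(W-\vartheta)/(1-\vartheta)$ and $\eta_V=\eta/(1-\vartheta)^2$. If $\nu\eta_V<1$, then $\Q_n(\cA_n)\to0$ implies $\P_n^V(\cA_n)\to0$.
\end{proposition}

\begin{proof}
Fix $\kappa>0$ with $(\nu+2\kappa)\eta_V<1$.

\smallskip
\emph{Step 1: splitting the kernel.}
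The kernel $V$ has an expansion \eqref{eq:series} with positive coefficients. Write $V=V^0+V^1$, where $V^0$ is the partial sum up to $J$. Let $\epsilon=\int V^1(u,v)\mu(dv)>0$. Since $V\in L^2$, both $\epsilon$ and $\|V^1\|_2$ tend to zero as $J\to\infty$. Take $J$ so large that, for all large $n$,
\[
\epsilon\nu_n\le\tfrac12\qquad\text{and}\qquad\theta(\nu+\kappa)\le\nu+2\kappa,\quad\text{where }\theta=1/(1-\epsilon).
\]
Let $\phi:S^m\to\mathbb R^D$ list an orthonormal basis of $\mathcal H_1\oplus\dots\oplus\mathcal H_J$, made of bases of the summands. Then $\int\phi\phi^Td\mu=I$ and $|\phi|^2\equiv D$. Moreover
\[
V^0(u,v)=1-\epsilon+\phi(u)^T\Lambda\phi(v),
\]
where $\Lambda$ is diagonal and its entries of degree $\ell$ lie in $[0,\lambda_\ell/(1-\vartheta)]$. Property \ref{prop:beckner} therefore gives
\begin{equation}\label{eq:subg}
\int\exp\big(t^T\Lambda\phi(u)\big)\,\mu(du)\le\exp\big(\eta_V|t|^2/2\big)\qquad\text{for all }t\in\mathbb R^D.
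\end{equation}

Given $u=(u_1,\dots,u_n)$, let $G^0$ and $G^1$ be independent multigraphs whose edge multiplicities are independent Poisson variables with means $p_{ij}V^0_{ij}$ and $p_{ij}V^1_{ij}$. Let $\P^*$ be the joint law of $(u,G^0,G^1)$. Let $\Q^*$ be the law of two independent Poisson multigraphs with means $(1-\epsilon)p_{ij}$ and $\epsilon p_{ij}$. Joining $i$ and $j$ whenever they are joined in $G^0$ or $G^1$ produces $\P_n^V$ from $\P^*$, and $\Q_n$ from $\Q^*$. We may thus regard $\cA_n$ as an event about $(G^0,G^1)$.

\smallskip
\emph{Step 2: the singular part is a forest.}
For a forest $F$ on the $n$ nodes, define
\[
\pi_F(du)=\prod_{ij\in F}\frac{V^1_{ij}}\epsilon\,\mu^{\otimes n}(du),\qquad S(u)=\sum_{i<j}p_{ij}(V^1_{ij}-\epsilon).
\]
Integrating out leaves shows that $\pi_F$ is a probability measure under which each $u_i$ is uniform. Different components of $F$ are independent under $\pi_F$. The formula for Poisson probabilities gives
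\begin{equation}\label{eq:change}
\P^*(G^1=F,\ u\in du)=e^{-S(u)}\,\Q^*(G^1=F)\,\pi_F(du).
\end{equation}
For a component $\cC$, let $w_\cC=\sum_{i\in\cC}w_i$, and let $\cC(i)$ be the component containing $i$. Put
\[
\Sigma_F(u)=\frac1n\sum_iw_iw_{\cC(i)}\,\phi(u_i)\phi(u_i)^T .
\]
Let $\cG$ be the event that
\begin{enumerate}
\item[(i)] $G^1$ is a forest, and in particular has no multiple edges;
\item[(ii)] $|S(u)|\le1$;
\item[(iii)] $\Sigma_{G^1}(u)\preceq(\nu+\kappa)I$.
\end{enumerate}
We bound the probability that each condition fails.

The kernel $V^1$ is nonnegative with constant row integral $\epsilon$, so its operator norm is $\epsilon$. Count a pair of parallel edges as a cycle of length two. Under $\P^*$, the expected number of cycles in $G^1$ is at most
\[
\sum_{L\ge2}\nu_n^L\tr\big((V^1)^L\big)\le\|V^1\|_2^2\sum_{L\ge2}\nu_n^L\epsilon^{L-2}\le2\nu_n^2\|V^1\|_2^2 .
\]
The terms of $S$ are centered and pairwise uncorrelated, so $\E S^2\le\nu_n^2\|V^1\|_2^2$. These two estimates control (i) and (ii).

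By \eqref{eq:change}, the $\P^*$-probability that (i) and (ii) hold and (iii) fails is at most $e$ times the probability that (i) holds and (iii) fails when $G^1$ is drawn from $\Q^*$ and then $u\sim\pi_{G^1}$. Under $\Q^*$ the edges of $G^1$ are independent, and $ij$ is present with probability at most $\epsilon p_{ij}$. For a fixed node $i$, summing over paths with $l$ edges gives
\[
\sum_{i=i_0,i_1,\dots,i_l}w_{i_l}\prod_{r=1}^l\epsilon p_{i_{r-1}i_r}\le w_i(\epsilon\nu_n)^l .
\]
Two nodes in one component are joined by a path. Three nodes in one component are joined to some node by three edge-disjoint paths, which may be empty. Consequently
\[
\E\sum_\cC w_\cC^2\le\frac{n\nu_n}{1-\epsilon\nu_n},\qquad
\E\sum_\cC w_\cC^3\le\frac{\sum_iw_i^3}{(1-\epsilon\nu_n)^3}=O(n).
\]
Let $\chi=n^{-1}\sum_\cC w_\cC^2$. Since $\chi\ge\nu_n$, Markov's inequality gives
\[
\Q^*(\chi>\nu_n+\kappa/2)\le4\epsilon\nu_n^2/\kappa .
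\]
Under $\pi_F$, the matrix $\Sigma_F$ has mean $\chi I$. It is a sum of independent contributions of the components, with Frobenius norms at most $Dw_\cC^2/n$. The expected squared Frobenius distance from $\Sigma_F$ to $\chi I$ is therefore at most
\[
D^2n^{-2}\sum_\cC w_\cC^4\le D^2n^{-2}\Big(\sum_\cC w_\cC^3\Big)^{4/3}=O_p(n^{-2/3}).
\]
Combining the three bounds,
\begin{equation}\label{eq:bad}
\limsup_{n\to\infty}\P^*(\cG^c)\le\beta_J:=3\nu^2\|V^1\|_2^2+4e\,\epsilon\nu^2/\kappa,
\end{equation}
and $\beta_J\to0$ as $J\to\infty$.

\smallskip
\emph{Step 3: a second moment for the polynomial part.}
Let $\mathcal L_u(G^0)$ be the density of the conditional law of $G^0$ given $u$ with respect to its law under $\Q^*$. For a forest $F$, let $U_F=\{u:\Sigma_F(u)\preceq(\nu+\kappa)I\}$ and
\[
\mathcal Z_F(G^0)=\int_{U_F}\mathcal L_u(G^0)\,\pi_F(du).
\]
The multigraphs $G^0$ and $G^1$ are independent under $\Q^*$. By \eqref{eq:change} and the Cauchy--Schwarz inequality,
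\begin{equation}\label{eq:cs}
\P^*(\cG\cap\cA_n)\le e\,\Q^*(\cA_n)^{1/2}\,\sup_F\big(\E_{\Q^*}\mathcal Z_F^2\big)^{1/2}.
\end{equation}

Under a Poisson law with mean $\alpha$, the product of the likelihood ratios for the means $\alpha_1$ and $\alpha_2$ has expectation $\exp\{(\alpha_1-\alpha)(\alpha_2-\alpha)/\alpha\}$. Hence, for two configurations $u$ and $u'$,
\[
\log\E_{\Q^*}[\mathcal L_u\mathcal L_{u'}]=\frac\theta n\sum_{i<j}w_iw_j\,\big\{\phi(u_i)^T\Lambda\phi(u_j)\big\}\big\{\phi(u_i')^T\Lambda\phi(u_j')\big\}.
\]
Let $Y=\sum_iw_i\phi(u_i)\phi(u_i')^T$, and write $\|\cdot\|$ for the Frobenius norm. The omitted terms with $i=j$ are nonnegative. Adding them, and using $2\Lambda_{rr}\Lambda_{ll}\le\Lambda_{rr}^2+\Lambda_{ll}^2$, we get
\[
\log\E_{\Q^*}[\mathcal L_u\mathcal L_{u'}]\le\frac\theta{2n}\sum_{r,l}\Lambda_{rr}\Lambda_{ll}Y_{rl}^2
\le\frac12\Big(\frac{\theta\|\Lambda Y\|^2}{2n}+\frac{\theta\|Y\Lambda\|^2}{2n}\Big).
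\]
Exchanging $u$ and $u'$ transposes $Y$, and so exchanges the last two terms. By convexity of the exponential and this symmetry,
\begin{equation}\label{eq:sym}
\E_{\Q^*}\mathcal Z_F^2\le\int_{U_F}\bigg[\int\exp\Big(\frac{\theta\|\Lambda Y\|^2}{2n}\Big)\pi_F(du)\bigg]\pi_F(du').
\end{equation}

Fix $u'\in U_F$. Let $T$ be a $D\times D$ matrix of independent standard normal variables, and put $\tau_i=(\theta/n)^{1/2}\,T\phi(u_i')$. Then
\[
\exp\Big(\frac{\theta\|\Lambda Y\|^2}{2n}\Big)=\E_T\exp\Big(\sum_iw_i\,\tau_i^T\Lambda\phi(u_i)\Big).
\]
We integrate over $u$ with $T$ fixed. The components are independent under $\pi_F$. Within a component $\cC$ we apply H\"older's inequality with exponents $w_\cC/w_i$, which involves only the uniform marginals, and then \eqref{eq:subg}. This gives
\begin{align*}
\int\exp\Big(\sum_iw_i\tau_i^T\Lambda\phi(u_i)\Big)\pi_F(du)
&\le\prod_i\Big[\int\exp\big(w_{\cC(i)}\tau_i^T\Lambda\phi\big)\,d\mu\Big]^{w_i/w_{\cC(i)}}\\
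&\le\exp\Big(\frac{\eta_V}2\sum_iw_iw_{\cC(i)}|\tau_i|^2\Big)\\
&=\exp\Big(\frac{\eta_V\theta}2\tr\big(T\,\Sigma_F(u')\,T^T\big)\Big)\\
&\le\exp\Big(\frac{\eta_V(\nu+2\kappa)}2\|T\|^2\Big).
\end{align*}
Taking the expectation over $T$ and inserting the result in \eqref{eq:sym}, we obtain
\[
\E_{\Q^*}\mathcal Z_F^2\le\{1-\eta_V(\nu+2\kappa)\}^{-D^2/2}.
\]
This bound depends on neither $n$ nor $F$. If $\Q_n(\cA_n)\to0$, then \eqref{eq:bad} and \eqref{eq:cs} yield $\limsup_n\P_n^V(\cA_n)\le\beta_J$. Letting $J\to\infty$ proves the proposition.
\end{proof}

The case $\vartheta=0$ shows that $\P_n^W$ is contiguous to $\Q_n$. For the converse we use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{mos}, in the following form. Let $\Q$ be a product measure on a finite product space and let $G\sim\Q$. Obtain $G'$ from $G$ by resampling each coordinate from its marginal, independently with probability $\vartheta\in(0,1)$. Then, for all events $\cA$ and $\cB$,
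\begin{equation}\label{eq:mos}
\Pr(G\in\cB,\ G'\in\cA)\ge\{\Q(\cA)\Q(\cB)\}^{1/(1-\sqrt{1-\vartheta})}.
\end{equation}
The exponent does not depend on the marginals or on the number of coordinates.

Choose $\vartheta\in(0,c_0)$ so small that $\nu\eta_V<1$, with $V$ as in Proposition \ref{prop:core}. Draw a graph from $\P_n^V$ and resample each pair from $\Q_n$ with probability $\vartheta$. Call the resulting law $\widetilde\P_n$. Given the directions, its edges are independent with probabilities
\[
q_{ij}=(1-\vartheta)\big(1-e^{-p_{ij}V_{ij}}\big)+\vartheta\big(1-e^{-p_{ij}}\big).
\]
We have $(1-\vartheta)V+\vartheta=W$ and $W\ge c_0$. Hence $0\le x_{ij}-q_{ij}\le\min\{x_{ij},Cx_{ij}^2\}$, so \eqref{eq:close} holds. By Lemma \ref{lem:tv}, $\widetilde\P_n$ is within total variation distance $o(1)$ of $\P_n^W$.

Let $\cB_n=\{d\P_n^V/d\Q_n\ge1/2\}$. Then $\P_n^V(\cB_n)\ge1/2$, so Proposition \ref{prop:core} implies $\liminf_n\Q_n(\cB_n)>0$. By \eqref{eq:mos}, for any events $\cA_n$,
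\[
\widetilde\P_n(\cA_n)\ge\tfrac12\{\Q_n(\cA_n)\Q_n(\cB_n)\}^{1/(1-\sqrt{1-\vartheta})}.
\]
Therefore $\P_n^W(\cA_n)\to0$ implies $\Q_n(\cA_n)\to0$. This completes the proof of the theorem. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
If $4/(d-1)^2<K<K_*$, then $2<h<1+\sqrt\nu$, and Theorem \ref{thm:above} applies. If $K>K_*$, then $h>1+\sqrt\nu$. The assumption on $\nu$ gives $h>2+\sqrt{4+(d-1)^2/d}$ and $h>(d-1)/2$, which imply \eqref{eq:region}. By Theorem \ref{thm:below}, all these models are mutually contiguous with the same sequence $\Q_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ball}]
The directions are uniform and independent of the radii. Put $\tau=\sqrt\Delta\,(h-1)/h$. Then $w_i=\tau e^{y_i}$, where the depth $y_i=R_n-r_i$ has density proportional to
\[
he^{-hy}f_n(y)^2\quad(y\ge0),\qquad f_n(y)=\big(1-e^{-2k(R_n-y)}\big)_+^{m/2}.
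\]
The function $f_n$ is nonincreasing and tends to one pointwise. By the quantile coupling we can therefore arrange that $y_i\le y_i^*$ and $y_i\to y_i^*$ as $n\to\infty$, where the $y_i^*$ are independent exponential variables with rate $h$. It follows that, for every $\zeta\in(2,h)$, the averages $n^{-1}\sum_iw_i^\zeta$ are almost surely bounded. It also follows that, in probability,
\[
\Big(\frac1n\sum_iw_i\Big)^2\to\frac{\tau^2h^2}{(h-1)^2}=\Delta,\qquad
\nu_n\to\nu=\frac{\tau^2h}{h-2}=\frac{\Delta(h-1)^2}{h(h-2)} .
\]
Every subsequence has a further subsequence along which these limits hold almost surely. We may thus apply the earlier results conditionally on the radii and conclude by dominated convergence.

Since $1-\Delta/\nu=(h-1)^{-2}$, part (a) follows from Lemma \ref{lem:counts}. Since $\nu>(h-1)^2$ is equivalent to $\Delta>h(h-2)$, part (b) follows from Theorem \ref{thm:above}.

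For (c), take $\zeta\in(3,h)$. Theorem \ref{thm:below} shows that the law of $A$ is mutually contiguous with the mixture of $\Q_n$ over the law of the weights. Here we use that, if events have vanishing probability under a mixture, then along a subsequence they have vanishing conditional probability almost surely.

It remains to remove the dependence of the law of the weights on $d$. Take $\gamma$ as in \eqref{eq:gamma}, so that $\gamma/k<2$ and $2\gamma<h$. The squared Hellinger distance between the laws of $y_i$ and $y_i^*$ is at most
\[
4\,\E\{1-f_n(y_i^*)\}^2\le C\,\E\min\big\{1,e^{-2k(R_n-y_i^*)}\big\}^2\le Ce^{-2\gamma R_n}\,\E e^{2\gamma y_i^*}=O(n^{-\gamma}).
\]
As $\gamma>1$, the law of the weight vector is within total variation distance $o(1)$ of the law of $(\tau e^{y_i^*})_{i\le n}$. That law depends only on $\Delta$ and $h$. All the models in (c) are therefore mutually contiguous with one and the same sequence of random graphs.
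\end{proof}

\end{document}
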